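# Does the Nonperiodic Critical SQG Equation Enforce Periodicity? Sideways Well-Posedness, Exact Extension, and a Sharp Localization Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdo, Hu and Lin extended the periodic critical surface quasi-geostrophic (SQG) equation to nonperiodic functions in order to approximate it by neural networks. We study the smooth solutions of the extended equation on the plane. Although the equation is nonlinear and dissipative, it is globally well-posed as an evolution in every oblique spatial direction. We characterize the restrictions of its solutions to an arbitrary convex body. In particular, every smooth space-time function on the body is exactly such a restriction if and only if the body contains no translate of the period cell. We deduce that the PDE, initial and boundary residuals can tend to zero along networks that converge to an arbitrary continuous periodic evolution with the given initial value. A bound in $L^\infty$ restores stability: enforcing the equation on $n\times n$ cells leaves an error of size $(n\log n)^{-n}e^{O(n)}$, and this rate is optimal.

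## 1. Introduction

A method that minimizes a residual can identify a solution only up to the zero set of that residual. When a periodic nonlocal equation is tested on nonperiodic functions, the residual defines a new equation, whose solutions need not resemble those of the original one.

Let $Q=[-\pi,\pi]^2$. Abdo, Hu and Lin [1] introduced the operators
$$
\tilde\Lambda\phi(x)=P.V.\int_Q(\phi(x)-\phi(x+y))K(y)\,dy,\qquad
\tilde R\phi(x)=P.V.\int_Q\phi(x+y)R^*(y)\,dy,
$$
where
$$
K(y)=\frac1{2\pi}\sum_{k\in\mathbb Z^2}\frac1{|y+2\pi k|^3},\qquad
R^*(y)=\frac{y}{2\pi|y|^3}+\sum_{k\ne0}\left(\frac{y+2\pi k}{2\pi|y+2\pi k|^3}-\frac{k}{|2\pi k|^3}\right).
$$
On periodic functions these are $\sqrt{-\Delta}$ and the Riesz transform. With $a^\perp=(-a_2,a_1)$, the PDE residual of [1] is the left side of
$$
\mathcal R[\psi]:=\partial_t\psi+\tilde R^\perp\psi\cdot\nabla\psi+\tilde\Lambda\psi=0. \tag{1.1}
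$$
We call a smooth solution of (1.1) on $I\times\mathbb R^2$, where $I$ is a time interval, an *entire solution*. No growth condition is imposed. The loss in [1] contains a separate residual that forces approximate periodicity. We ask what (1.1) enforces without it:

1. How wide must a strip be for the values on it to determine an entire solution?
2. Which functions on a convex body are restrictions of entire solutions?
3. Can the periodicity residual be replaced by imposing (1.1) and the initial condition on more cells?

For strips not parallel to an axis, the threshold is exactly the width of $Q$. At this width, compatible data determine a unique entire solution, continuously and without any size restriction (Theorem 3.4). Theorem 3.5 answers the second question for every convex body. For example, every smooth function on $I\times\{|x|\le4\}$ extends to an entire solution. A smooth function on $I\times Q$ extends if and only if it satisfies (1.1) to infinite order at the single point $x=0$. The answer to the third question is negative in general, even if all cells are used (Theorem 4.2). It is positive, with an optimal rate, for bounded trial functions (Theorem 4.4).

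The extension results come from the corners of $Q$. If (1.1) is solved outward in space, the unknown values enter linearly, through a Volterra operator whose leading coefficient is
$$
R^*(\pi,\pi)^\perp\cdot\nabla\psi-K(\pi,\pi).
$$
The periodized Riesz kernel vanishes at $(\pi,\pi)$. This coefficient is therefore a nonzero constant, however large $\nabla\psi$ becomes.

The closest flexibility results are those of Dipierro, Savin and Valdinoci [7, 8]. They approximate arbitrary functions by local solutions of linear fractional equations, and Rüland and Salo [13] bound the cost of such approximation. For $s$-harmonic functions the error cannot be removed, because they are analytic. Here the equation is nonlinear, there is no error, the solution is entire, and the admissible sets are determined exactly. Berger and Schilling [3] show that unique continuation from small open sets fails for Lévy kernels without full support. Theorem 3.4 identifies the strips from which it holds for (1.1), in every oblique direction.

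The linear models for Section 3 are Ehrenpreis's hyperbolic convolution operators [9], [10, Chapter XVI], and the extension problem for convolution equations [16]. Reducing a Volterra equation to the second kind by differentiation is classical. To our knowledge, the nonlinear results for (1.1) are new.

Section 2 fixes notation. Section 3 solves (1.1) sideways and proves the extension theorems. Section 4 treats neural networks, using a weighted estimate proved in Appendix A.

## 2. Functional Spaces

The interval $I$ has nonempty interior. We give $C^\infty=C^\infty(I\times\mathbb R^2)$ the topology of locally uniform convergence of all derivatives. A smooth function on a subset is the restriction of an element of $C^\infty$. We write $D^\alpha$ for space-time derivatives and $\partial_x^\alpha$ for spatial ones. A function is *flat* on a set if it vanishes there with all its derivatives. For closed $X\subset\mathbb R^2$, put
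$$
\mathcal S(X)=\{g\in C^\infty: g=0\text{ outside }I\times X\}.
$$
We also write $nQ=[-n\pi,n\pi]^2$, $|y|_1=|y_1|+|y_2|$ and $|y|_\infty=\max_j|y_j|$.

For $\sigma\in\{-1,1\}^2$, let $P_\sigma=\{y:\sigma_1y_1\ge0,\ \sigma_2y_2\ge0\}$. A closed set $\Gamma$ is a *$\sigma$-region* if
$$
\Gamma+P_\sigma\subset\Gamma\qquad\text{and}\qquad \Gamma\cap(z-P_\sigma)\text{ is compact for every }z.
$$
Examples are the translates of $P_\sigma$ and the half-planes $\{\nu\cdot x\ge r\}$ with $\nu$ in the interior of $P_\sigma$. When $\sigma=(1,1)$ we write $P$ and say *region*.

Throughout, $\psi_0$ is smooth and periodic. We denote by $\bar\psi$ the unique smooth periodic solution of the critical SQG equation with initial value $\psi_0$. It exists for all $t\ge0$ [12] and solves (1.1). Constants $c,C>0$ may change between occurrences.

## 3. Properties of the Nonperiodic SQG Operator

**Lemma 3.1.** *The following properties hold.*

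**(P1)** *The kernels are smooth off $2\pi\mathbb Z^2$, and $K-\frac1{2\pi|y|^3}$ and $R^*-\frac y{2\pi|y|^3}$ are smooth near $Q$. The operators commute with derivatives and translations, and*
$$|\tilde\Lambda\phi(x)|+|\tilde R\phi(x)|\le C\|\phi\|_{C^2(x+Q)}.$$

**(P2)** *At each corner of $Q$, $K>0$ and $R^*=0$.*

**(P3)** *For $1<p<\infty$, $\tilde R$ is bounded on $L^p(\mathbb R^2)$. If $\phi$ is smooth and $|\phi|\le M$, then $u=\tilde R^\perp\phi$ satisfies $\|u\|_{L^p(x+Q)}\le C_pM$ for every $x$, and $|\nabla\cdot u|\le CM$.*

*Proof.* **(P1):** The terms of both series and their derivatives are locally $O(|k|^{-3})$, which gives the smoothness. The constant terms cancel in symmetric partial sums, so
$$
R^*(y)=\lim_{N\to\infty}\sum_{|k|_\infty\le N}\frac{y+2\pi k}{2\pi|y+2\pi k|^3}. \tag{3.1}
$$
Thus $K(Sy)=K(y)$ and $R^*(Sy)=SR^*(y)$ for each coordinate reflection $S$. In particular,
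$$
\tilde\Lambda\phi(x)=\frac12\int_Q(2\phi(x)-\phi(x+y)-\phi(x-y))K\,dy,\qquad
\tilde R\phi(x)=\frac12\int_Q(\phi(x+y)-\phi(x-y))R^*\,dy.
$$
These integrals converge absolutely, and the remaining assertions follow.

**(P2):** Positivity of $K$ is clear. At $y=(\pi,\pi)$, the terms of (3.1) with $k\in\{-N,\dots,N-1\}^2$ cancel under $k\mapsto-k-(1,1)$. The other $4N+1$ terms are each $O(N^{-2})$, so the limit is zero. The other corners follow by reflection.

**(P3):** The kernel $R^*\mathbf 1_Q$ differs by an integrable function from the Euclidean Riesz kernel restricted to $|y|<1$. The full and truncated Riesz transforms are bounded on $L^p$ [15, Chapter II], and hence so is $\tilde R$. The local bound follows because $u|_{x+Q}$ depends only on $\phi|_{x+2Q}$.

The field $(R^*)^\perp$ is divergence-free off the lattice, and its singular part is tangent to circles about $0$. Integrating by parts outside a shrinking disc gives
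$$
\nabla\cdot u(x)=\int_{\partial Q}\phi(x+y)\,R^*(y)^\perp\cdot \mathbf n\,dS(y),
$$
with $\mathbf n$ the outward normal. This is bounded by $CM$. ∎

We will repeatedly use the identity
$$
\mathcal R[\psi+g]-\mathcal R[\psi]=\partial_tg+\tilde R^\perp(\psi+g)\cdot\nabla g+L_\psi g,\qquad L_\psi g:=\tilde\Lambda g+\tilde R^\perp g\cdot\nabla\psi. \tag{3.2}
$$
If $g$ vanishes for all times on a neighborhood of $x$, the right side at $x$ reduces to
$$
L_\psi g(t,x)=\int_QA_\psi(t,x,y)\,g(t,x+y)\,dy,\qquad A_\psi(t,x,y):=R^*(y)^\perp\cdot\nabla\psi(t,x)-K(y). \tag{3.3}
$$

**Lemma 3.2.** *Let $\Gamma$ be a region and $a_0\ne0$ a constant. Let $a(t,x,s)$ be smooth, vanish for $|s|_\infty\ge2$, and satisfy $a(t,x,0)=a_0$. Then*
$$
\mathcal Vh(t,x)=\int_Pa(t,x,s)\,h(t,x-s)\,ds
$$
*is a bijection of $\mathcal S(\Gamma)$, and $\mathcal V^{-1}f$ depends continuously on $(a,f)$. If $f$ is flat on $\{t_0\}\times\mathbb R^2$, so is $\mathcal V^{-1}f$.*

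*Proof.* If $x\notin\Gamma$, then $x-P$ misses $\Gamma$. Hence $\mathcal V$ and the integral operators below preserve $\mathcal S(\Gamma)$. By the compactness condition on $\Gamma$, the operator $\partial_1\partial_2$ is a bijection of $\mathcal S(\Gamma)$, with inverse $h\mapsto\int_Ph(t,x-s)\,ds$. Two integrations by parts give $\mathcal V\partial_1\partial_2=a_0+B$, where
$$
Bh=\sum_{j=1}^2\int_0^\infty\partial_{s_j}a(t,x,re_j)\,h(t,x-re_j)\,dr+\int_P\partial_{s_1}\partial_{s_2}a(t,x,s)\,h(t,x-s)\,ds .
$$
Fix a compact interval $J\subset I$, a point $z$ and an integer $m\ge0$. For $\mu\ge1$, define a seminorm on $\mathcal S(\Gamma)$ by
$$
\|h\|_\mu=\max_{|\alpha|\le m}\ \sup_{J\times(z-P)}e^{-\mu(x_1+x_2)}|D^\alpha h|.
$$
For $t\in J$, $x\in z-P$, $s\in P$ and $|\alpha|\le m$,
$$
e^{-\mu(x_1+x_2)}|D^\alpha h(t,x-s)|\le e^{-\mu(s_1+s_2)}\|h\|_\mu .
$$
Only points of the compact set $\Gamma\cap(z-P)$ contribute to $\|Bh\|_\mu$. Leibniz's rule therefore gives $\|Bh\|_\mu\le C\mu^{-1}\|h\|_\mu$, with $C$ independent of $\mu$. Choose $\mu\ge2C/|a_0|$. Since $J,z,m$ are arbitrary, $a_0+B$ is injective and its Neumann series converges in $C^\infty$. Thus
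$$
\mathcal V^{-1}f=\partial_1\partial_2\sum_{k\ge0}a_0^{-k-1}(-B)^kf .
$$
The convergence is uniform for $(a,f)$ in bounded sets, which gives continuity. Each term preserves flatness at $t_0$. ∎

The next theorem inverts the full nonlinear operator.

**Theorem 3.3.** *Let $\Gamma$ be a $\sigma$-region and $\psi\in C^\infty$. The map*
$$
g\longmapsto f=\mathcal R[\psi+g]-\mathcal R[\psi]
$$
*is a bijection from $\mathcal S(\Gamma+\pi\sigma)$ onto $\mathcal S(\Gamma)$. The function $g$ depends continuously on $(\psi,f)$. If $f$ is flat on $\{t_0\}\times\mathbb R^2$, so is $g$.*

*Proof.* For a coordinate reflection $S$ we have $\mathcal R[-\psi\circ S]=-\mathcal R[\psi]\circ S$, so we may take $\sigma=(1,1)$. Put $q=(\pi,\pi)$. Since $Q\subset q-P$, the cell $x+Q$ misses $\Gamma+q$ whenever $x\notin\Gamma$. Hence the map takes values in $\mathcal S(\Gamma)$.

**Step 1. The equation on one layer.** Let $\Gamma'=(\Gamma+e_1)\cup(\Gamma+e_2)$. This is a region, and $\Gamma+q\subset\Gamma'\subset\Gamma$. Fix $\chi\in C_c^\infty((-2,2)^2)$ equal to $1$ on $[0,1]^2$, and set
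$$
a(t,x,s)=\chi(s)A_\psi(t,x,q-s).
$$
This function is smooth, because $q-(-2,2)^2$ contains no point of $2\pi\mathbb Z^2$. By (P2), $a(t,x,0)=-K(q)$. Let $\mathcal V_\psi$ be the corresponding operator of Lemma 3.2.

Take $g\in\mathcal S(\Gamma+q)$ and put $h(t,x)=g(t,x+q)$. If $x\notin\Gamma'$, then $g$ vanishes near $x$, and (3.3) gives
$$
(\mathcal R[\psi+g]-\mathcal R[\psi])(t,x)=\int_{[0,2\pi]^2}A_\psi(t,x,q-s)\,h(t,x-s)\,ds .
$$
If $s\in P$, $s_j\ge1$ and $x-s\in\Gamma$, then $x\in\Gamma+e_j$, which is excluded. So only $s\in[0,1]^2$ contributes, both to this integral and to $\mathcal V_\psi h(t,x)$. We have proved
$$
\mathcal R[\psi+g]-\mathcal R[\psi]-\mathcal V_\psi h\in\mathcal S(\Gamma'). \tag{3.4}
$$

**Step 2. Existence.** Put $\Gamma_0=\Gamma$ and $\Gamma_{k+1}=\Gamma_k'$. If $x\in\Gamma_k\cap(z-P)$, then $x-(i,j)\in\Gamma\cap(z-P)$ for some $i,j\ge0$ with $i+j=k$. The last set is compact, so $k$ is bounded in terms of $z$. Every bounded set therefore meets only finitely many $\Gamma_k$.

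Set $\psi^{(0)}=\psi$ and define successively
$$
f_k=\mathcal R[\psi]+f-\mathcal R[\psi^{(k)}],\qquad g_k(t,x)=(\mathcal V_{\psi^{(k)}}^{-1}f_k)(t,x-q),\qquad \psi^{(k+1)}=\psi^{(k)}+g_k .
$$
By (3.4) and induction, $f_k\in\mathcal S(\Gamma_k)$ and $g_k\in\mathcal S(\Gamma_k+q)$. The sum $g=\sum g_k$ is locally finite. Since $\mathcal R$ has finite range, $\mathcal R[\psi+g]=\mathcal R[\psi]+f$. On a bounded set only finitely many steps matter, so continuity and flatness follow from Lemma 3.2 and (3.2).

**Step 3. Uniqueness.** Since $\psi$ is arbitrary, it suffices to show that $\mathcal R[\psi+g]=\mathcal R[\psi]$ implies $g=0$. By (3.4), $\mathcal V_\psi h\in\mathcal S(\Gamma_1)$. The operator $\mathcal V_\psi$ is bijective on both $\mathcal S(\Gamma_0)$ and $\mathcal S(\Gamma_1)$, so $h\in\mathcal S(\Gamma_1)$. Repeating the argument gives $h\in\mathcal S(\Gamma_k)$ for every $k$. Hence $h=0$. ∎

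We can now solve the sideways Cauchy problem.

**Theorem 3.4.** *Let $\nu$ be a unit vector with $\nu_1\nu_2\ne0$. Put $\Sigma_r=\{|\nu\cdot x|\le r\}$ and $r_*=\pi|\nu|_1$, and let $\phi\in C^\infty$.*

**(S1)** *An entire solution equal to $\phi$ on $I\times\Sigma_{r_*}$ exists if and only if $\mathcal R[\phi]$ is flat on $I\times\Sigma_0$. It is unique and depends continuously on $\phi$.*

**(S2)** *If $0\le r<r_*$, infinitely many entire solutions equal $\phi$ on $I\times\Sigma_r$, whatever $\phi$ is.*

**(S3)** *An entire solution with $\psi(t,x+2\pi e_j)=\psi(t,x)$ on $I\times\Sigma_{r_*}$ for $j=1,2$ is periodic.*

*Proof.* **(S1):** Cells centered on $\Sigma_0$ lie in $\Sigma_{r_*}$, so necessity follows from (P1).

Let $\sigma=(\operatorname{sgn}\nu_1,\operatorname{sgn}\nu_2)$. The half-planes $H_\pm=\{\pm\nu\cdot x\ge0\}$ are $\pm\sigma$-regions, and $H_\pm\pm\pi\sigma=\{\pm\nu\cdot x\ge r_*\}$. Flatness lets us write $-\mathcal R[\phi]=f_++f_-$ with $f_\pm\in\mathcal S(H_\pm)$. Two successive applications of Theorem 3.3 give the solution and its continuous dependence.

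Suppose that $\psi$ and $\psi'$ are two solutions. Then $\psi'=\psi+g_++g_-$ with $g_\pm\in\mathcal S(H_\pm\pm\pi\sigma)$. The function $\mathcal R[\psi+g_+]=\mathcal R[\psi'-g_-]$ belongs to $\mathcal S(H_+)\cap\mathcal S(H_-)=\{0\}$. Injectivity in Theorem 3.3 gives $g_\pm=0$.

**(S2):** The half-planes $\{\pm\nu\cdot x\ge r-r_*\}$ overlap. Split $-\mathcal R[\phi]$ between them by a partition of unity and apply Theorem 3.3 twice. This gives existence. Applying the same result on a slightly wider strip, to different functions that agree with $\phi$ on $\Sigma_r$, gives infinitely many solutions.

**(S3):** Apply the uniqueness in (S1) to $\psi$ and its translates. ∎

Now let $\Omega$ be a convex body, that is, a compact convex set with nonempty interior. The function
$$
\delta(x)=\max_{y\in Q}\operatorname{dist}(x+y,\Omega)
$$
measures how far the cell centered at $x$ protrudes from $\Omega$. It is convex and $1$-Lipschitz. With $\omega(\nu)=\max_{z\in\Omega}\nu\cdot z$, separation of convex sets gives
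$$
\delta(x)=\max_{|\nu|=1}\big(\nu\cdot x+\pi|\nu|_1-\omega(\nu)\big)_+ . \tag{3.5}
$$

**Theorem 3.5.** *A function $\phi\in C^\infty$ agrees on $I\times\Omega$ with an entire solution if and only if, for every $\alpha$ and $N$,*
$$
|D^\alpha\mathcal R[\phi](t,x)|\le C\,\delta(x)^N \tag{3.6}
$$
*on compact subsets of $I\times\mathbb R^2$, with $C$ depending on $\alpha$, $N$ and the subset.*

*If $\min I=0$, the solution can be chosen with $\psi(0,\cdot)=\psi_0$ on $\mathbb R^2$ if and only if, in addition, $\phi-\bar\psi$ is flat on $\{0\}\times\Omega$.*

*Proof.* **Step 1. Necessity.** If $g$ vanishes on $I\times\Omega$, it is flat there. By Taylor's formula, its derivatives on $x+Q$ are locally $O(\delta(x)^N)$ for every $N$. By (3.2) and (P1), condition (3.6) therefore depends only on $\phi|_{I\times\Omega}$. It holds for entire solutions, so it is necessary. The equation determines all time derivatives of an entire solution at $t=0$ from its initial value. This gives the necessity of the additional condition.

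**Step 2. Reduction to compact support.** Take $\zeta\in C_c^\infty(\mathbb R^2)$ equal to $1$ on $\Omega$. For the first assertion, replace $\phi$ by $\zeta\phi$.

For the second, put $v=\zeta(\phi-\bar\psi)$ and $v_k=\partial_t^kv(0,\cdot)$. Each $v_k$ vanishes on $\Omega$. Take a cutoff $\beta$ equal to $1$ near $0$. If $\epsilon_k\to0$ fast enough, Borel's series
$$
v^\sharp=\sum_k\beta(t/\epsilon_k)\frac{t^k}{k!}v_k(x)
$$
converges in $C^\infty$. It vanishes on $I\times\Omega$, and $v-v^\sharp$ is flat on $\{0\}\times\mathbb R^2$. Replace $\phi$ by $\bar\psi+v-v^\sharp$.

In both cases $\phi|_{I\times\Omega}$ is unchanged, and $f=-\mathcal R[\phi]$ is supported in $I\times[-\ell,\ell]^2$ for some $\ell$. In the second case $f$ is also flat at $t=0$.

**Step 3. Splitting the residual among the corners.** Define
$$
U_\sigma=\{x:\ \nu\cdot(x+\pi\sigma)>\omega(\nu)\text{ for some unit }\nu\in P_\sigma\}.
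$$
Then $U_\sigma+P_\sigma\subset U_\sigma$, and $U_\sigma+\pi\sigma$ misses $\Omega$. If $\delta(x)>0$, choose a maximizing $\nu$ in (3.5) and $\sigma$ with $\nu\in P_\sigma$. Since $\nu\cdot\sigma=|\nu|_1$, the open ball $B(x,\delta(x))$ lies in $U_\sigma$.

Because $\delta$ is $1$-Lipschitz, the set $O=\{\delta>0\}$ carries a Whitney partition of unity [10, Theorem 1.4.10]. That is, there are $\chi_j\in C_c^\infty(B(x_j,\delta(x_j)/2))$, with locally finite supports of bounded overlap in $O$, such that
$$
\sum_j\chi_j=1\ \text{ on }O,\qquad |\partial_x^\alpha\chi_j|\le C_\alpha\delta^{-|\alpha|}.
$$
Choose $\sigma(j)$ with $B(x_j,\delta(x_j))\subset U_{\sigma(j)}$. Put $f_\sigma=f\sum_{\sigma(j)=\sigma}\chi_j$ on $I\times O$ and $f_\sigma=0$ elsewhere. By (3.6), all derivatives of $f_\sigma$ on $I\times O$ are locally $O(\delta^N)$ for every $N$. Hence $f_\sigma$ is smooth, and $f=\sum_\sigma f_\sigma$.

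**Step 4. Four corrections.** The set $\Gamma_\sigma=\overline{U_\sigma}\cap(P_\sigma-\ell\sigma)$ is a $\sigma$-region, and $f_\sigma\in\mathcal S(\Gamma_\sigma)$. Four successive applications of Theorem 3.3 produce $g_\sigma\in\mathcal S(\Gamma_\sigma+\pi\sigma)$ with
$$
\mathcal R\Big[\phi+\sum_\sigma g_\sigma\Big]=\mathcal R[\phi]+\sum_\sigma f_\sigma=0 .
$$
Each $g_\sigma$ vanishes on the interior of $\Omega$, hence on $\Omega$. In the second case each $g_\sigma$ is flat at $t=0$, so the initial value is $\psi_0$. ∎

**Corollary 3.6.** *Let $E=\{x:x+Q\subset\Omega\}$.*

**(E1)** *Every smooth function on $I\times\Omega$ extends to an entire solution if and only if $E$ is empty. For a disc, this means that the radius is less than $\sqrt2\,\pi$.*

**(E2)** *A smooth $\phi$ on $I\times Q$ extends if and only if $\mathcal R[\phi]$ is flat on $I\times\{0\}$.*

**(E3)** *If $E$ has nonempty interior, a smooth $\phi$ on $I\times\Omega$ extends if and only if $\mathcal R[\phi]=0$ on $I\times E$.*

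*Proof.* We have $E=\{\delta=0\}$. If $E$ is empty, (3.6) is automatic. Otherwise $\phi=t$ violates it. This proves (E1). For $\Omega=Q$, formula (3.5) gives $\delta(x)=|x|$, which proves (E2).

For (E3), let $E$ contain a closed ball with center $x_0$ and radius $r>0$. By (3.5), the point $(rx+\delta(x)x_0)/(r+\delta(x))$ lies in $E$. Hence $\operatorname{dist}(x,E)\le\delta(x)|x-x_0|/r$. A smooth function vanishing on $I\times E$ is flat there, so Taylor's formula gives (3.6). The converse is immediate. ∎

**Remark 3.7.** Let $I=[0,1)$, and let $\beta$ be smooth, equal to $0$ near $t=0$ and to $1$ near $t=1$. By Theorem 3.5, some entire solution with zero initial data equals $\beta(t)\tanh(x_1/(1-t))$ for $|x|\le4$, and so develops a jump. The dissipative term is responsible for this flexibility. Without $\tilde\Lambda$, the function $\phi=t$ could not agree with a solution on any open set.

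## 4. Applications to Neural Networks

### 4.1. Physics-Informed Losses without a Periodicity Residual

The loss of [1] combines PDE, initial, boundary and periodicity residuals with a Sobolev penalty. Abdo, Chai, Germany, Hu and Yang [2] take a different route and build periodicity into the architecture. We keep ordinary networks and enlarge the set on which the equation is tested. Let $I=[0,T]$ and
$$
\mathcal L_{n,m}[\psi]=\|\mathcal R[\psi]\|_{L^2(0,T;H^m(nQ))}+\|\psi(0,\cdot)-\psi_0\|_{H^m(nQ)} .
$$
This quantity depends only on $\psi|_{I\times(n+1)Q}$. Let $\mathcal B_m[\psi]$ be the boundary residual: the $L^2$ norm, in time and along the sides, of the differences of $\partial_x^\alpha\psi$, $|\alpha|\le m$, on opposite sides of $Q$. The third question of the introduction has two parts:

**Q1:** Do $\mathcal L_{n,m}$ and $\mathcal B_m$ control the error when $n$ and $m$ are large? (Theorem 4.2.)

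**Q2:** How large must $n$ be if the trial functions are uniformly bounded? (Theorem 4.4.)

For linear Lévy equations, Brändle and Chasseigne [4] estimated the error caused by restriction to a ball of radius $r$. For compactly supported kernels their exponent has order $r\log r$. Related linear uniqueness classes appear in [5]. Theorem 4.4 treats the nonlinear equation, assumes no bound on derivatives, and determines the second term of the exponent.

### 4.2. Error Estimates

By (E2), the only obstruction on one cell lies at its center. We first remove it by a small perturbation.

**Lemma 4.1.** *For $\phi\in C^\infty$ and $0<\epsilon<1$, there is $g\in\mathcal S(\{|x|\le\epsilon\})$ with $|g|\le\epsilon$ such that $\mathcal R[\phi+g]$ is flat on $I\times\{0\}$. If $\mathcal R[\phi]=0$ for $t\le\tau$, then $g=0$ for $t\le\tau$.*

*Proof.* By (3.2), it suffices to make both $g$ and $\mathcal R[\phi]+L_\phi g$ flat on $I\times\{0\}$.

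The functions $k_\alpha(z)=-\frac1{2\pi}(-\partial_z)^\alpha|z|^{-3}$ are linearly independent on the annulus $\frac12<|z|<1$. Indeed, a relation $p(\partial)|z|^{-3}=0$ extends to $z\ne0$ by analyticity. Away from the origin, $|z|^{-3}$ is a multiple of the distribution with Fourier transform $|\xi|$. Thus $p(i\xi)|\xi|$ would be a polynomial, and restriction to lines through $0$ shows that $p=0$.

Fix $j\ge0$. Choose test functions $G_\beta$ on this annulus such that $(\int k_\alpha G_\beta)_{|\alpha|,|\beta|\le j}$ is the identity matrix. By (P1),
$$
\partial_x^\alpha\big[A_\phi(t,x,z-x)\big]_{x=0}=k_\alpha(z)+O(|z|^{-2-|\alpha|}),
$$
and each time derivative of the remainder obeys the same bound. It follows from (3.3) that the matrix
$$
M_r(t)_{\alpha\beta}=r^{|\alpha|+1}\,\partial_x^\alpha L_\phi[G_\beta(\cdot/r)](t,0)
$$
equals the identity plus $O(r)$ in $C^j([0,T])$.

We construct $g_j$ inductively. Suppose that $F_j=\mathcal R[\phi]+L_\phi\sum_{i<j}g_i$ satisfies $\partial_x^\alpha F_j(t,0)=0$ for $|\alpha|<j$. For small $r$, set
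$$
g_j=\sum_{|\beta|\le j}a_\beta(t)G_\beta(x/r),\qquad a=-M_r^{-1}\big(r^{|\alpha|+1}\partial_x^\alpha F_j(t,0)\big)_{|\alpha|\le j}.
$$
Then $\partial_x^\alpha F_{j+1}(t,0)=0$ for $|\alpha|\le j$. Moreover $\|a\|_{C^j}=O(r^{j+1})$, so $\|g_j\|_{C^j}=O(r)$. Choose $r\le\epsilon$ so small that $\|g_j\|_{C^j}\le2^{-j-1}\epsilon$.

The series $g=\sum g_j$ converges in $C^\infty$. Every term vanishes near $x=0$, and $L_\phi$ is continuous, so both flatness requirements hold. The last assertion follows inductively from the formula for $a$. ∎

**Theorem 4.2.** *Let $\Phi$ be continuous on $[0,T]\times\mathbb R^2$ and periodic in $x$, with $\Phi(0,\cdot)=\psi_0$. For every $\epsilon>0$ there is an entire solution $\psi$ with initial value $\psi_0$ such that*
$$
\mathcal B_m[\psi]=0\ \text{ for all }m,\qquad |\psi-\Phi|\le\epsilon\ \text{ on }[0,T]\times Q .
$$
*Consequently, there are* tanh *networks $\psi_k$ with one hidden layer such that $\mathcal L_{k,k}[\psi_k]+\mathcal B_k[\psi_k]\to0$, while $\psi_k\to\Phi$ uniformly on $[0,T]\times Q$.*

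*Proof.* We may assume $\epsilon<1$. By mollification and a cutoff in time, choose a smooth periodic $\phi$ with $|\phi-\Phi|\le\epsilon/2$ and $\phi=\bar\psi$ for small $t$. Apply Lemma 4.1 with $\epsilon/2$, and then Theorem 3.5 to $\phi+g$ with $\Omega=Q$. The resulting solution has the same derivatives as $\phi$ on $\partial Q$, so its boundary residuals vanish.

Networks with one hidden tanh layer are dense in $C^m$ on compact boxes for every $m$ [11, Theorem 3]. Take $\epsilon=1/k$ and approximate $\psi$ sufficiently closely in $C^{k+2}([0,T]\times(k+1)Q)$. The conclusion follows from (P1). ∎

**Remark 4.3.** The total error estimate of [1, Section 4] has the form
$$
\mathcal E^2\le C\mathcal E_G^2(1+\lambda^{-1/2})\exp(C+\lambda^{-1/2}\mathcal E_G),
$$
where $\mathcal E_G^2$ includes $\lambda$ times a squared Sobolev norm on $[0,T]\times Q$. This estimate becomes false if the periodicity residual is deleted from $\mathcal E_G$. Indeed, approximate one fixed solution from Theorem 4.2 that differs from $\bar\psi$ on $Q$. Then $\mathcal E$ has a positive limit, while $\mathcal E_G\to C'\lambda^{1/2}$ with $C'$ independent of $\lambda$. Letting $\lambda\to0$ gives a contradiction.

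The solutions in Theorem 4.2 rely on growth outside the cell, as the next result shows.

**Theorem 4.4.** *Let $T>0$ and $M\ge1$.*

**(L1)** *There is $C=C(T,M,\psi_0)$ such that, for every $n\ge8$ and every $\psi\in C^\infty$ with $|\psi|\le M$ on $[0,T]\times(n+1)Q$,*
$$
\sup_{0\le t\le T}\|\psi-\bar\psi\|_{L^2(Q)}\le C\,\mathcal L_{n,0}[\psi]+\Big(\frac{C}{n\log n}\Big)^n .
$$

**(L2)** *Suppose that $\psi_0$ depends only on $x_1$ and $M\ge\|\psi_0\|_{L^\infty}+1$. There is $c=c(T)>0$ such that, for every $n\ge8$, some entire solution satisfies $|\psi|\le M$, $\mathcal L_{n,0}[\psi]=0$ and*
$$
\psi-\bar\psi\ge\Big(\frac c{n\log n}\Big)^n\quad\text{on }[T/2,T]\times Q .
$$

**(L3)** *An entire solution with initial value $\psi_0$ and $|\psi(t,x)|\le C(1+|x|)^\gamma$ for some $0\le\gamma<1$ equals $\bar\psi$.*

*Proof.* **Step 1. Localization.** In this step the constants are independent of $n$ and $M$. After cutting off $\psi$ just outside $(n+1)Q$, we may assume that it has compact spatial support and $|\psi|\le2M$. Put $u=\tilde R^\perp\psi$, $b=\nabla\bar\psi$ and
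$$
\mathcal Av=u\cdot\nabla v+b\cdot\tilde R^\perp v+\tilde\Lambda v. \tag{4.1}
$$
By (3.2), $w=\psi-\bar\psi$ solves $\partial_tw+\mathcal Aw=\mathcal R[\psi]$, and $|w|\le CM$.

Choose a smooth $0\le\eta\le1$ supported in $nQ$, equal to $1$ on $(n-1)Q$, with $\|\eta\|_{C^2}\le C$. Then
$$
(\partial_t+\mathcal A)(\eta w)=\eta\mathcal R[\psi]+F,\qquad F=w\,u\cdot\nabla\eta+b\cdot[\tilde R^\perp,\eta]w+[\tilde\Lambda,\eta]w .
$$
The function $F$ is smooth, is supported in $(n+1)Q$, and vanishes on $(n-2)Q$. Since $|y||R^*(y)|$ is integrable on $Q$, we have $|[\tilde R,\eta]w|\le CM$. Since $yK(y)-R^*(y)$ is bounded and $|y|^2K(y)$ is integrable on $Q$,
$$
[\tilde\Lambda,\eta]w=P.V.\int_Q(\eta(x)-\eta(x+y))\,w(x+y)K(y)\,dy=-\nabla\eta\cdot\tilde Rw+O(M).
$$
Thus (P3) gives $\|F(t)\|_{L^2(\mathbb R^2)}\le CnM^2$.

Let $v$ solve $(\partial_t+\mathcal A)v=F$ with $v(0)=0$. Apply Theorem A.1 to $\eta w-v$ with $\lambda=0$. Apply it also to $v$, with any $\lambda\ge0$ and
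$$
d(x)=\min\{(|x|_\infty-\pi)_+,\ (n-3)\pi\}.
$$
This function is $0$ on $Q$ and $(n-3)\pi$ on the support of $F$. For $p>2$ we obtain
$$
\sup_t\|w\|_{L^2(Q)}\le Ce^{CM}\mathcal L_{n,0}[\psi]+CnM^2\exp\Big(C\Big[\frac{e^{\pi\lambda}}{1+\lambda}+M+(\lambda M)^{\frac p{p-2}}\Big]-\lambda\pi(n-3)\Big), \tag{4.2}
$$
where $C=C(T,p,\psi_0)$.

**Step 2. Proof of (L1) and (L3).** For (L1), take $p=4$ and $\lambda=\pi^{-1}\log(n\log n)$. The square bracket in (4.2) is at most $C(M)n$. The last term is therefore bounded by $Cne^{Cn}(n\log n)^{3-n}$, which has the required form.

For (L3), we have $\mathcal L_{n,0}[\psi]=0$ and may take $M=Cn^\gamma$. Choose $\lambda=1$ and $p$ so large that $\gamma p/(p-2)<1$. The bracket is then $o(n)$. Letting $n\to\infty$ gives $\psi=\bar\psi$ on $Q$, and translation by periods gives equality everywhere.

**Step 3. Proof of (L2).** If $\psi$ is independent of $x_2$, then $\tilde R_2\psi=0$, because $R_2^*$ is odd in $y_2$. The nonlinear term in (1.1) then vanishes.

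Let $X_t$ be the first coordinate of the symmetric pure jump Lévy process with Lévy measure $K\mathbf 1_Q\,dy$. This planar process has generator $-\tilde\Lambda$ [14]. Choose a smooth $0\le\zeta\le1$ that vanishes on $(-\infty,n\pi]$ and equals $1$ on $[(n+1)\pi,\infty)$. Then
$$
\bar\psi=\mathbb E\,\psi_0(x_1+X_t),\qquad \psi:=\bar\psi+\mathbb E\,\zeta(x_1+X_t)
$$
are entire solutions, with $|\psi|\le M$ and $\mathcal L_{n,0}[\psi]=0$. On $Q$ we have $\psi-\bar\psi\ge\mathbb P(X_t\ge(n+2)\pi)$.

Put $\epsilon=1/\log n\le\frac12$ and $m=\lceil(n+2)/(1-\epsilon)\rceil$, so that $m\le n+Cn/\log n$. Jumps of size at least $(1-\epsilon)\pi$ to the right, and those to the left, occur as independent Poisson processes with a common rate $\kappa\in[c\epsilon,C]$. The remaining part of $X_t$ is symmetric and independent of them.

Consider the event that there are exactly $m$ such right jumps, no such left jump, and a nonnegative remainder. For $T/2\le t\le T$ it gives
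$$
\mathbb P(X_t\ge(n+2)\pi)\ge\frac12e^{-2\kappa t}\frac{(\kappa t)^m}{m!}\ge\Big(\frac{c}{n\log n}\Big)^m .
$$
Since $m\le Cn$ and $(n\log n)^{m-n}\le e^{Cn}$, this proves (L2). ∎

### 4.3. Conclusion

The answer to **Q1** is negative. On one cell, the exact zeros of all PDE, initial and boundary residuals are uniformly dense among continuous periodic evolutions with the given initial value. For **Q2**, a uniform bound makes both the periodicity and boundary residuals unnecessary. A localization error $\epsilon$ is reached with $n\sim\log(1/\epsilon)/\log\log(1/\epsilon)$, and one-dimensional data show that this cannot be improved in general. We have not determined the least possible growth of a nonperiodic entire solution with periodic initial data, beyond the restriction in (L3).

## Appendix A. A Weighted Energy Estimate

We use Davies's exponential weight method, in the form adapted to jump kernels in [6]. Unmarked norms are those of $L^2(\mathbb R^2)$.

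**Theorem A.1.** *Let $\mathcal A$ be given by (4.1), where $\psi$ is smooth, has compact spatial support, and satisfies $|\psi|\le2M$. For smooth compactly supported $v_0$ and $F$, the problem*
$$
\partial_tv+\mathcal Av=F,\qquad v(0)=v_0
$$
*has a unique solution belonging to $C^1([0,T];H^m(\mathbb R^2))$ for every $m$.*

*Let $d$ be bounded with $|d(x+y)-d(x)|\le|y|_\infty$. For $\lambda\ge0$, $2<p<\infty$ and $\rho=e^{-\lambda d}$,*
$$
\|\rho v(t)\|\le e^{\mu t}\Big(\|\rho v_0\|+\int_0^t\|\rho F\|\,d\tau\Big),\qquad \mu=C\Big(\frac{e^{\pi\lambda}}{1+\lambda}+M+(\lambda M)^{\frac p{p-2}}\Big),
$$
*where $C$ depends only on $p$ and $\|b\|_{L^\infty}$.*

*Proof.* The operator $\tilde\Lambda$ is a nonnegative Fourier multiplier of order one, and $\tilde R$ is a bounded multiplier. All derivatives of $u$ and $b$ are bounded. Leibniz's rule and integration by parts give $(\mathcal Av,v)_{H^m}\ge-C_m\|v\|_{H^m}^2$. Existence and uniqueness follow by the usual Friedrichs approximation.

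Put $W=\rho v$ and
$$
\mathcal D(W)=\frac12\int_{\mathbb R^2}\int_Q(W(x)-W(x+y))^2K(y)\,dy\,dx .
$$
By (P1), integration over the squares $|y|_\infty=r$ gives
$$
\begin{aligned}
\Theta&:=\int_Q\big[(\cosh(\lambda|y|_\infty)-1)K+(e^{\lambda|y|_\infty}-1)|R^*|\big]\,dy\\
&\le C(1+\lambda^2)e^\lambda+C\int_1^\pi e^{\lambda r}dr\le\frac{Ce^{\pi\lambda}}{1+\lambda}.
\end{aligned}
$$
We test the equation with $\rho^2v$. Writing $d_y=d(x+y)-d(x)$ and symmetrizing, we find
$$
(\tilde\Lambda v,\rho^2v)=\mathcal D(W)-\int_{\mathbb R^2}\int_Q(\cosh(\lambda d_y)-1)W(x)W(x+y)K\,dy\,dx\ge\mathcal D(W)-\Theta\|W\|^2 .
$$
Next,
$$
\rho\tilde Rv=\tilde RW+\int_Q(e^{\lambda d_y}-1)W(x+y)R^*(y)\,dy,
$$
so $|(b\cdot\tilde R^\perp v,\rho^2v)|\le C(1+\Theta)\|W\|^2$. Finally,
$$
(u\cdot\nabla v,\rho^2v)=-\frac12\int(\nabla\cdot u)W^2+\lambda\int(u\cdot\nabla d)W^2 .
$$
The first term on the right is bounded by $CM\|W\|^2$, by (P3).

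For the second term, tile the plane by squares $Q_k$ of side $\pi$. Differences of points of $Q_k$ lie in $Q$, and $K\ge1/(2\pi|y|^3)$. The embedding $H^{1/2}(Q_k)\subset L^4(Q_k)$ therefore gives
$$
\sum_k\|W\|_{L^4(Q_k)}^2\le C\big(\mathcal D(W)+\|W\|^2\big).
$$
Using $|\nabla d|\le1$, (P3), and the inequalities of Hölder and Young,
$$
\begin{aligned}
\lambda\int|u\cdot\nabla d|\,W^2&\le C\lambda M\sum_k\|W\|_{L^2(Q_k)}^{2-4/p}\|W\|_{L^4(Q_k)}^{4/p}\\
&\le\mathcal D(W)+C\big(1+(\lambda M)^{\frac p{p-2}}\big)\|W\|^2 .
\end{aligned}
$$
Altogether, $\frac12\frac d{dt}\|W\|^2\le\mu\|W\|^2+\|\rho F\|\|W\|$. Gronwall's inequality completes the proof. ∎
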